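# A short proof of the local power theorem for center-outward rank tests of multivariate independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport gives multivariate versions of the quadrant, Spearman, Kendall, and van der Waerden tests of independence. Shi, Drton, Hallin, and Han showed that their test statistics are asymptotically noncentral chi-square under generalized Konijn alternatives. We give a short proof of this theorem. One variance identity for antisymmetric arrays linearizes all the statistics at once, with no projection theorem and no use of the permutation distribution of the ranks. Scale invariance removes the diagonal part of the alternatives, and with it one of the original assumptions. We also derive the Chernoff–Savage and Hodges–Lehmann bounds for spherical marginals, and show that the former can fail for elliptical ones.

## 1 Introduction

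Rank correlations give tests of independence whose null distributions do not depend on the marginals. Their power is traditionally measured against the alternatives of Konijn (1956), under which each of two independent variables is contaminated by a small multiple of the other.

Shi, Drton, Hallin, and Han (2025), henceforth SDHH, carried this analysis over to random vectors, using the center-outward ranks of Chernozhukov et al. (2017) and Hallin et al. (2021). Their main theorem (Theorem 4.3, there and here) gives the local limiting distributions of the score and Kendall statistics, without symmetry conditions on the marginals. In this paper, we prove both parts of that theorem by a single argument and under weaker assumptions.

### 1.1 Asymptotic theory for center-outward rank tests

Following Hájek and Šidák (1967), one approximates a rank statistic by a sum of independent terms and then applies Le Cam's third lemma. For transport-based ranks, Shi et al. (2022) proved a representation theorem for generalized symmetric covariances, and Deb, Bhattacharya, and Sen (2021) obtained efficiency bounds for tests of the Spearman type.

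SDHH obtain their approximations by two arguments. For score statistics, they show that three second moments have the same limit, using the permutation distribution of the ranks. For Kendall's statistic, they invoke one projection theorem for U-statistics and another for permutation statistics. The latter introduces the mid-distribution functions of the grid, and the first argument is then repeated to compare the two projections. Both arguments rely on an earlier theorem on almost sure convergence of the ranks.

### 1.2 Antisymmetric arrays

We keep the final appeal to Le Cam's lemma and replace the approximation step. Daniels (1944) observed that the Spearman and Kendall coefficients are both inner products of antisymmetric arrays, and computed the permutation variance of such products. We apply the exchangeable form of his formula *to the approximation error*. It reduces the problem to showing that two entries in the same row of the error array are asymptotically uncorrelated. That follows at once from convergence in probability of a single rank.

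This convergence is proved below by the compactness argument of McCann (1995), also used by Hallin et al. (2021) and Deb and Sen (2023). Beyond textbook analysis and probability, we use two results, stated below as (M) and (LC): McCann's theorem, which defines the population ranks, and Le Cam's third lemma for differentiable families. No result of SDHH is used.

### 1.3 Outline of the paper

Sections 2 and 3 introduce the ranks, the statistics, and their linear representation. Section 4 states the main theorem and its consequences for efficiency, and Section 5 concludes. The proofs are in Section 6; the whole proof of the main theorem is in Section 6.1.

## 2 Center-outward distribution functions and ranks

### 2.1 Definitions

Let $\nu_d$ be the law on the unit ball of $\mathbb R^d$ under which radius and direction are independent and uniform. A subset of $\mathbb R^d\times\mathbb R^d$ is *cyclically monotone* if any finitely many of its points $(z_j,u_j)$ satisfy
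$$\sum_{j=1}^m z_j^\top(u_{j+1}-u_j)\le0,\qquad u_{m+1}:=u_1.\tag{1}$$

**(M)** (McCann, 1995.) *Let $Z$ have an absolutely continuous law $P$ on $\mathbb R^d$. There is a $P$-a.s. unique gradient $F_\pm$ of a convex function such that $F_\pm(Z)\sim\nu_d$. The law of $(Z,F_\pm(Z))$ is the only coupling of $P$ and $\nu_d$ with cyclically monotone support.*

A *grid* is a list of $n$ points of the open unit ball, repetitions allowed. As in SDHH, grids are symmetric under $u\mapsto-u$, and their empirical distributions converge weakly to $\nu_d$.

Given i.i.d. $Z_1,Z_2,\ldots\sim P$, put $U_i:=F_\pm(Z_i)$. Let $(\hat U_1,\ldots,\hat U_n)$ be the arrangement of the grid that minimizes $\sum_{i\le n}\|Z_i-\hat U_i\|^2$. The norm and direction of $\hat U_i$ are the rescaled center-outward rank and the sign of $Z_i$.

### 2.2 Main properties

**Lemma 2.1.** *For every absolutely continuous $P$:*

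*(i) the optimal arrangement is a.s. unique and is unchanged when the sample is multiplied by a positive constant, and the pairs $(Z_i,\hat U_i)$, $i\le n$, are exchangeable;*

*(ii) $\mathrm E\|\hat U_1-U_1\|\to0$ as $n\to\infty$.*

## 3 Rank-based tests for multivariate independence

### 3.1 Test statistics

Let $X_i=(X_{1i},X_{2i})$, $i\le n$, be i.i.d. and absolutely continuous in $\mathbb R^{d_1}\times\mathbb R^{d_2}$. For $k=1,2$, define $F_{k;\pm}$, $U_{ki}$, and $\hat U_{ki}$ from the $k$th marginal, as in Section 2.

A *score function* is a continuous $J_k:[0,1)\to\mathbb R$ such that, along the grids in use,
$$\frac1n\sum_{i=1}^nJ_k^2(\|\hat U_{ki}\|)\longrightarrow\sigma_k^2:=\int_0^1J_k^2(u)\,du\in(0,\infty).\tag{2}$$
The sum in (2) is not random. Put $\mathbf J_k(u):=J_k(\|u\|)u/\|u\|$, with $\mathbf J_k(0):=0$, and
$$W_J:=\frac1n\sum_{i}\mathbf J_1(\hat U_{1i})\mathbf J_2(\hat U_{2i})^\top,\qquad
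W_{\rm K}:=\binom n2^{-1}\sum_{i<j}\operatorname{sign}\big[(\hat U_{1i}-\hat U_{1j})(\hat U_{2i}-\hat U_{2j})^\top\big],$$
where signs are taken entrywise. The score and Kendall test statistics are
$$T_J:=\frac{nd_1d_2}{\sigma_1^2\sigma_2^2}\|W_J\|_{\rm F}^2,\qquad T_{\rm K}:=\frac{9n}4\|W_{\rm K}\|_{\rm F}^2,$$
with $\|\cdot\|_{\rm F}$ the Frobenius norm. The scores $1$, $u$, and $\big(F^{-1}_{\chi^2_{d_k}}(u)\big)^{1/2}$ give the quadrant, Spearman, and van der Waerden tests.

### 3.2 Asymptotic representation

By an *array* we mean a square-integrable random matrix $a=(a_{ij})_{i,j\le n}$ with $a_{ji}=-a_{ij}$, whose law is invariant under simultaneous permutations of rows and columns. Write
$$\Gamma(a,b):=\frac1{n(n-1)}\sum_{i\ne j}a_{ij}b_{ij}.$$

**Lemma 3.1** (Daniels' identity). *If $a$ and $b$ are independent arrays and $n\ge3$, then*
$$n\,\mathrm E[\Gamma(a,b)^2]=\frac{2}{n-1}\,\mathrm E[a_{12}^2]\,\mathrm E[b_{12}^2]+\frac{4(n-2)}{n-1}\,\mathrm E[a_{12}a_{13}]\,\mathrm E[b_{12}b_{13}].$$

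Let $F_{k\ell}$ be the distribution function of the $\ell$th coordinate under $\nu_{d_k}$. Let $\mathbf K_k(u)$ be the vector with components $2F_{k\ell}(u_\ell)-1$, so that $\mathbf K_k\circ F_{k;\pm}$ is the map denoted by $\mathbf F^{\square}_{k;\pm}$ in SDHH.

**Lemma 3.2.** *Under independence,*
$$W_J=\frac1n\sum_i\mathbf J_1(U_{1i})\mathbf J_2(U_{2i})^\top+o_{L^2}(n^{-1/2}),\qquad
W_{\rm K}=\frac2n\sum_i\mathbf K_1(U_{1i})\mathbf K_2(U_{2i})^\top+o_{L^2}(n^{-1/2}).$$

## 4 Local asymptotic powers

### 4.1 Generalized Konijn families

Let $X^*=(X_1^*,X_2^*)$ have independent blocks with densities $f_1$ and $f_2$. Given $M_1\in\mathbb R^{d_1\times d_2}$ and $M_2\in\mathbb R^{d_2\times d_1}$, the *generalized Konijn family* consists of the laws of
$$X=\begin{pmatrix}X_1\\X_2\end{pmatrix}=\big((1-\delta)I+\delta N\big)X^*,\qquad N:=\begin{pmatrix}0&M_1\\M_2&0\end{pmatrix},\qquad\delta\in\mathbb R.\tag{3}$$

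**Assumption 4.1.** For $k=1,2$, the density $f_k$ has finite second moments, and $\psi_k:=f_k^{1/2}$ has partial derivatives in quadratic mean.

This is contained in Assumption 4.1 of SDHH. Put $\varphi_k:=-2\nabla\psi_k/\psi_k$ where $\psi_k>0$, and $\varphi_k:=0$ elsewhere. SDHH also require $X_k^{*\top}\varphi_k(X_k^*)$ to have finite variance, which we shall not need. Define
$$R(x):=x_1^\top M_2^\top\varphi_2(x_2)+x_2^\top M_1^\top\varphi_1(x_1).$$

The matrix in (3) equals $(1-\delta)(I+tN)$ with $t=\delta/(1-\delta)$. Ranks ignore the factor $1-\delta$, so only the following family matters.

**Lemma 4.2.** *Under Assumption 4.1, the density $p_t$ of $(I+tN)X^*$ satisfies*
$$\big\|p_t^{1/2}-p_0^{1/2}-\tfrac12tR\,p_0^{1/2}\big\|_{L^2}=o(t)\qquad\text{as }t\to0.\tag{4}$$

We use (4) through the following standard result.

**(LC)** (van der Vaart, 1998, Theorem 7.2 and Examples 6.5 and 6.7.) *Let densities $p_t$ satisfy (4), and let $n^{1/2}t_n\to\tau$. Then $p_{t_n}^{\otimes n}$ is contiguous to $p_0^{\otimes n}$. If a vector-valued function $\xi$ has mean zero and identity covariance under $p_0$, then $n^{-1/2}\sum_{i\le n}\xi(X_i)$ converges in law under $p_{t_n}^{\otimes n}$ to $\mathcal N(\tau\int\xi R\,p_0,\,I)$.*

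### 4.2 Limiting distributions and Pitman efficiencies

From now on, $\mathrm E_0$ and $F_{k;\pm}$ refer to $\delta=0$. We write $U_k:=F_{k;\pm}(X_k)$ and $R:=R(X)$.

**Theorem 4.3.** *Let Assumption 4.1 hold, and let the sample consist of $n$ independent copies of (3) with $\delta=n^{-1/2}\tau$. Then $T_J$ and $T_{\rm K}$ converge in law to noncentral chi-square distributions with $d_1d_2$ degrees of freedom. The noncentrality parameters are*

*(i) for $T_J$,*
$$\frac{\tau^2d_1d_2}{\sigma_1^2\sigma_2^2}\,\Big\|\mathrm E_0\big[\mathbf J_1(U_1)\,R\,\mathbf J_2(U_2)^\top\big]\Big\|_{\rm F}^2;$$

*(ii) for $T_{\rm K}$,*
$$9\tau^2\,\Big\|\mathrm E_0\big[\mathbf K_1(U_1)\,R\,\mathbf K_2(U_2)^\top\big]\Big\|_{\rm F}^2.$$

The asymptotic relative efficiency (ARE) with respect to Wilks' Gaussian likelihood ratio test is the ratio of the noncentrality parameters. Let $c_d$ be the first positive critical point of $\sqrt r\,B_{\sqrt{2d-1}/2}(r)$, where $B_a$ is the Bessel function of the first kind, and put
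$$\omega_d:=\frac{3(2c_d^2+d-1)^2}{32\,d\,c_d^2}.$$

**Proposition 4.4.** *Let $f_1,f_2$ satisfy Assumption 4.1 and be spherically symmetric about the origin, with covariance matrices $\Sigma_k=\lambda_k^2I$. Put $C_k:=\mathrm E_0[\mathbf J_k(U_k)^\top\varphi_k(X_k)]$ and $D_k:=\mathrm E_0[\mathbf J_k(U_k)^\top X_k]$. Whenever the denominator below is nonzero, the test based on $T_J$ has*
$${\rm ARE}=\frac{\|D_1C_2M_2^\top+C_1D_2M_1\|_{\rm F}^2}{d_1d_2\sigma_1^2\sigma_2^2\,\|(\lambda_1/\lambda_2)M_2^\top+(\lambda_2/\lambda_1)M_1\|_{\rm F}^2}.\tag{5}$$
*If moreover $\Sigma_1M_2^\top=M_1\Sigma_2$, then:*

*(i) for van der Waerden scores, ${\rm ARE}\ge1$, with equality exactly when both marginals are Gaussian;*

*(ii) for Spearman scores, ${\rm ARE}\ge\omega_{d_1}\omega_{d_2}\ge9/16$.*

This is the spherical case of Proposition 4.4 of SDHH. The scalar inequalities behind (i) and (ii) are known; see Hallin and Paindaveine (2002, 2008) and Paindaveine (2004). We include proofs for completeness. The first is in the spirit of Gastwirth and Wolff (1968), and the second uses Picone's identity.

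**Remark 4.5.** SDHH state their proposition for all elliptical marginals. Their proof identifies $F_\pm$ with the radial transport of the whitened vector, and these two maps differ in general. Claim (i) can indeed fail without sphericity. Take $d_1=d_2\ge2$, $X_1^*\sim\mathcal N(0,\Sigma)$, $X_2^*\sim\mathcal N(0,I)$, $M_1=\Sigma$, and $M_2=I$. Then the van der Waerden ARE is strictly below one unless $\Sigma$ is a multiple of $I$. Theorem 4.3 is not affected.

## 5 Conclusion

Score and Kendall statistics need no separate asymptotic theories. Both are inner products of antisymmetric arrays, and for such products exchangeability turns consistency of the ranks, with no rate, into an approximation of order $o(n^{-1/2})$. The local powers then follow from finite second moments and finite Fisher information for location.

## 6 Proofs

### 6.1 The main theorem

**Proof of Lemma 2.1.** (i) The optimal arrangement maximizes $\sum_iZ_i^\top\hat U_i$, which gives scale invariance. Two distinct arrangements tie only when $(Z_1,\ldots,Z_n)$ lies in a hyperplane. The maximizer is therefore a.s. unique, so it is permuted along with the sample.

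(ii) Let $\pi_n$ be the empirical distribution of the pairs $(Z_i,\hat U_i)$. Its support is cyclically monotone: optimality gives (1) for cycles of distinct indices, and every cycle splits into such cycles.

Almost surely, the marginals of $\pi_n$ converge weakly to $P$ and $\nu_d$, so $(\pi_n)$ is tight. Each support point of a subsequential limit is a limit of support points of the $\pi_n$ along that subsequence, so (1) passes to the limit. By (M), $\pi_n$ thus converges a.s. to the law of $(Z_1,U_1)$. For bounded continuous $H:\mathbb R^d\to\mathbb R^d$, exchangeability and bounded convergence give
$$\mathrm E\|\hat U_1-U_1\|\le\mathrm E\!\int\|u-H(z)\|\,d\pi_n+\mathrm E\|H(Z_1)-U_1\|\longrightarrow2\,\mathrm E\|H(Z_1)-F_\pm(Z_1)\|.$$
Such functions $H$ are dense in $L^1(P)$, which proves the claim. ∎

**Proof of Lemma 3.1.** Expand the square into terms $\mathrm E[a_{ij}a_{lm}]\,\mathrm E[b_{ij}b_{lm}]$, and fix $i\ne j$. If $\{l,m\}$ is disjoint from $\{i,j\}$, exchanging $i$ and $j$ shows that $\mathrm E[a_{ij}a_{lm}]$ equals its own negative, so the term vanishes. Two pairs $(l,m)$ share both indices with $(i,j)$, and each contributes $\mathrm E[a_{12}^2]\mathrm E[b_{12}^2]$. The remaining $4(n-2)$ pairs share one index. Each contributes $\mathrm E[a_{12}a_{13}]\mathrm E[b_{12}b_{13}]$, since any sign change occurs in both factors. ∎

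**Proof of Lemma 3.2.** Fix an entry $(\ell_1,\ell_2)$. For $k=1,2$, define $h_k$ and $g_k$ as follows.

| | $h_k(u,v)$ | $g_k(u)$ |
|---|---|---|
| score | $(\mathbf J_k(u)-\mathbf J_k(v))_{\ell_k}$ | $\mathbf J_k(u)_{\ell_k}$ |
| Kendall | $\operatorname{sign}(u_{\ell_k}-v_{\ell_k})$ | $\mathbf K_k(u)_{\ell_k}$ |

In both cases $g_k(u)=\mathrm E\,h_k(u,U_{k1})$ and $\mathrm E\,g_k(U_{k1})=0$. By Lemma 2.1(i), the formulas
$$a^k_{ij}:=h_k(\hat U_{ki},\hat U_{kj}),\qquad b^k_{ij}:=g_k(U_{ki})-g_k(U_{kj}),\qquad e^k:=a^k-b^k$$
define arrays. Those with $k=1$ are independent of those with $k=2$.

We first check that $a^k_{12}\to h_k(U_{k1},U_{k2})$ in $L^2$. Convergence in probability follows from Lemma 2.1(ii), because $h_k$ is continuous almost everywhere. This suffices for the bounded Kendall kernel. For scores, $\mathbf J_k(\hat U_{k1})\to\mathbf J_k(U_{k1})$ in probability, and (2) gives $\limsup\mathrm E\|\mathbf J_k(\hat U_{k1})\|^2\le\mathrm E\|\mathbf J_k(U_{k1})\|^2$. The Riesz–Scheffé lemma then gives convergence in $L^2$.

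Hence, for $j=2,3$,
$$e^k_{1j}\longrightarrow h_k(U_{k1},U_{kj})-g_k(U_{k1})+g_k(U_{kj})\quad\text{in }L^2.$$
Given $U_{k1}$, these two limits are independent and centered. Therefore $\mathrm E[e^k_{12}e^k_{13}]\to0$. All second moments are bounded, so Lemma 3.1 yields
$$\Gamma(a^1,a^2)-\Gamma(b^1,b^2)=\Gamma(e^1,a^2)+\Gamma(b^1,e^2)=o_{L^2}(n^{-1/2}).\tag{6}$$

It remains to identify the two terms on the left. For numbers $x_i,y_i$ with averages $\bar x,\bar y$,
$$\Gamma\big((x_i-x_j),(y_i-y_j)\big)=\frac2{n-1}\Big(\sum_ix_iy_i-n\bar x\bar y\Big).\tag{7}$$
For $x_i=g_1(U_{1i})$ and $y_i=g_2(U_{2i})$, the second moment of $n\bar x\bar y$ is constant in $n$. Thus
$$\Gamma(b^1,b^2)=\frac2n\sum_ig_1(U_{1i})g_2(U_{2i})+O_{L^2}(n^{-1}).$$
The chosen entry of $W_{\rm K}$ is $\Gamma(a^1,a^2)$ by definition. That of $W_J$ is $\frac{n-1}{2n}\Gamma(a^1,a^2)$, by (7) and the symmetry of the grids. Both claims now follow from (6). ∎

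**Proof of Lemma 4.2.** Put $\psi(x):=\psi_1(x_1)\psi_2(x_2)$. Quadratic mean derivatives are weak derivatives, so $\psi$ belongs to the Sobolev space $H^1$. In particular, $\nabla\psi=0$ a.e. on $\{\psi=0\}$. The function
$$q(x):=(Nx)^\top\nabla\psi(x)=-\tfrac12R(x)\psi(x)$$
is in $L^2$, since each of its terms multiplies a coordinate of $x_k\psi_k(x_k)$ by a derivative of the other factor of $\psi$.

Let $A_t:=(I+tN)^{-1}$. Then $p_t^{1/2}=|\det A_t|^{1/2}\,\psi\circ A_t$, and $\det A_t=1+O(t^2)$ because $\operatorname{tr}N=0$. It therefore suffices to prove that
$$\Delta_t:=(\psi\circ A_t-\psi)/t\longrightarrow-q\quad\text{in }L^2.$$
For small $s$ we have $\|x\|/2\le\|A_sx\|\le2\|x\|$. Also, composition with $A_s$ is uniformly bounded on $L^2$ and tends strongly to the identity as $s\to0$. We split the space at radius $1/|t|$.

For $\|x\|>1/|t|$, we have $|\Delta_t|\le2v_t\circ A_t+v_t$, where
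$$v_t(y):=\|y\|\psi(y)\,\mathbf 1\{\|y\|>1/(2|t|)\}.$$
Second moments are finite, so $v_t\to0$ in $L^2$. The $L^2$ norm of $q$ on this region also tends to zero.

For $\|x\|\le1/|t|$, use $\frac d{ds}A_s=-(N-sA_sN^2)A_s$ to write
$$\Delta_t=-\frac1t\int_0^tq\circ A_s\,ds+\frac1t\int_0^tr_s\circ A_s\,ds,\qquad r_s(y):=s\,(A_sN^2y)^\top\nabla\psi(y).$$
This is the chain rule for smooth $\psi$, and it extends to $H^1$ by mollification. The first term tends to $-q$ in $L^2$. On the present region, $|r_s\circ A_s|$ is at most a constant times $w_t\circ A_s$, where
$$w_t(y):=\min(1,|t|\,\|y\|)\,\|\nabla\psi(y)\|.$$
By dominated convergence, $w_t\to0$ in $L^2$. The second term thus tends to zero by Minkowski's inequality. ∎

**Proof of Theorem 4.3.** By scale invariance, we may take the observations to have density $p_{t_n}$ with $t_n=\delta/(1-\delta)$, so that $n^{1/2}t_n\to\tau$.

Put $Y_k:=\sqrt{d_k}\,\mathbf J_k(U_k)/\sigma_k$ in case (i), and $Y_k:=\sqrt3\,\mathbf K_k(U_k)$ in case (ii). Under $p_0$, each $Y_k$ is centered with identity covariance. In case (i), this follows from the rotation invariance of $\nu_{d_k}$. In case (ii), the components of $\mathbf K_k(U_k)$ are uniform on $(-1,1)$. They are uncorrelated because reflecting one coordinate of $U_k$ preserves its law and changes the sign of that component alone.

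By independence, $\xi(X):=\operatorname{vec}(Y_1Y_2^\top)$ is also centered with identity covariance. Lemma 3.2 shows that, in either case, the test statistic equals
$$\Big\|n^{-1/2}\sum_{i=1}^n\xi(X_i)+o_{\rm P}(1)\Big\|^2$$
under $p_0$. By Lemma 4.2 and (LC), the remainder is still $o_{\rm P}(1)$ under $p_{t_n}$, and the normalized sum converges in law to $\mathcal N(\tau\mathrm E_0[\xi R],I_{d_1d_2})$. The limit of the statistic is therefore chi-square with $d_1d_2$ degrees of freedom and noncentrality parameter $\tau^2\|\mathrm E_0[Y_1RY_2^\top]\|_{\rm F}^2$. This is the stated value in both cases. ∎

### 6.2 Pitman efficiencies

**Proof of Proposition 4.4.** Wilks' statistic is $-n\sum_j\log(1-\hat\rho_j^2)$, where the $\hat\rho_j$ are the sample canonical correlations. For centered marginals with covariances $\Sigma_k$, it therefore has the representation of the preceding proof with $Y_k=\Sigma_k^{-1/2}X_k$. Since $\mathrm E_0[X_k\varphi_k(X_k)^\top]=I$, its noncentrality parameter is
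$$\tau^2\big\|\Sigma_1^{1/2}M_2^\top\Sigma_2^{-1/2}+\Sigma_1^{-1/2}M_1\Sigma_2^{1/2}\big\|_{\rm F}^2.\tag{8}$$

For a spherical law, $F_\pm(x)=G(\|x\|)x/\|x\|$, where $G$ is the distribution function of the radius. Rotation invariance gives
$$\mathrm E_0[\mathbf J_k(U_k)X_k^\top]=\frac{D_k}{d_k}I,\qquad\mathrm E_0[\mathbf J_k(U_k)\varphi_k(X_k)^\top]=\frac{C_k}{d_k}I.$$
Theorem 4.3 and (8) now yield (5). When $\Sigma_1M_2^\top=M_1\Sigma_2$, the inequality $(a+b)^2\ge4ab$ gives
$${\rm ARE}\ge\prod_{k=1}^2\frac{C_kD_k}{d_k\sigma_k^2}.\tag{9}$$

Drop the index $k$. Let $r=\|X\|$, let $p=G'$ be its density, which is continuous on $(0,\infty)$, and let $S:=J\circ G$. For both scores under consideration,
$$C=\mathrm E[S'(r)+(d-1)S(r)/r],\qquad D=\mathrm E[rS(r)].\tag{10}$$
To obtain the first formula, replace $J$ by $(\min\{J,J(1-\varepsilon)\}-J(\varepsilon))_+$. The field $S(\|x\|)x/\|x\|$ is then bounded and Lipschitz, so we may integrate by parts. Let $\varepsilon\to0$, using dominated convergence on the left and monotone convergence on the right.

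Rescaling $X$ leaves $CD$ unchanged and lets us choose $C/D$ freely.

(i) Scale so that $C=D$. Here $\sigma^2=d$, and $S(r)$ has the chi density $\gamma$. This density satisfies $z\gamma(z)=(d-1)\gamma(z)/z-\gamma'(z)$. With $\gamma(\infty):=0$, it follows that
$$\mathrm E[S(r)\mathbf 1_{r>s}]=(d-1)\mathrm E[\mathbf 1_{r>s}/S(r)]+\gamma(S(s)).$$
Integrate over $s>0$, and use $p=\gamma(S)S'$ on $\{p>0\}$. We get $D\ge\mathrm E[1/S'+(d-1)r/S]$, and hence
$$C+D\ge\mathrm E[S'+1/S']+(d-1)\,\mathrm E[S/r+r/S]\ge2d.$$
Thus $CD\ge d^2$, and (9) gives ${\rm ARE}\ge1$.

Equality forces $p=\gamma(S)$ almost everywhere, so $S(r)=(r-r_0)_+$ for some $r_0\ge0$. If $d\ge2$, equality also requires $S(r)=r$ a.s., so $r_0=0$. If $d=1$, then $r_0=0$ because $\gamma(0)>0$. Hence $X$ is Gaussian. Conversely, Gaussian marginals have $C_k=d_k/\lambda_k$ and $D_k=d_k\lambda_k$, so (5) equals one.

(ii) Here $\sigma^2=1/3$ and $S=G$. With $\kappa:=(d-1)/2$, Tonelli's theorem turns (10) into
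$$C=\int_0^\infty\big(p^2+\kappa G^2/r^2\big)\,dr,\qquad2D=\int_0^\infty(1-G^2)\,dr.\tag{11}$$
The function $y(r):=\sqrt r\,B_{\sqrt{2d-1}/2}(r)$ solves $y''=(\kappa/r^2-1)y$. It is positive and increasing on $(0,c]$, where $c:=c_d$. With $w:=y'/y$, we have
$$p^2+(\kappa/r^2-1)G^2=(p-wG)^2+(wG^2)'.$$
The last term integrates to zero over $(0,c)$. Indeed, $w(c)=0$, while near zero $w=O(1/r)$ and $G(r)^2/r\le\int_0^rp^2\to0$. So the interval $(0,c)$ contributes at least $c$ to $C+2D$.

Since $y''(c)\le0$, we have $\kappa\le c^2$. For $r>c$, the integrand of $C+2D$ is therefore at least $\kappa/r^2$. Altogether,
$$C+2D\ge c+\kappa/c.\tag{12}$$
Scaling so that $C=2D$ gives $3CD/d\ge3(c+\kappa/c)^2/(8d)=\omega_d$, as required in (9).

Finally, by the Cauchy–Schwarz inequality, the functionals (11) always satisfy
$$CD\ge\tfrac12\Big(\int p\sqrt{1-G^2}\Big)^2+(d-1)\big(\mathrm E\,G(r)\big)^2=\frac{\pi^2}{32}+\frac{d-1}4>\frac d4.$$
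The choice $G(r)=y(\min\{r,c\})/y(c)$ gives equality in (12). For this choice, $(c+\kappa/c)^2\ge8CD>2d$, so $\omega_d>3/4$. ∎

**Proof of Remark 4.5.** Here $R=2X_1^\top X_2$ and $\mathbf J_2(U_2)=X_2$. Theorem 4.3 and (8) give
$${\rm ARE}=\big\|\mathrm E_0[\mathbf J_1(U_1)X_1^\top]\big\|_{\rm F}^2\big/\operatorname{tr}\Sigma.$$
The components of $\mathbf J_1(U_1)$ are orthonormal, so ${\rm ARE}\le1$ by Bessel's inequality. Equality requires $\mathbf J_1(U_1)=LX_1$ for an invertible matrix $L$. In that case
$$F_{1;\pm}(x)=m(\|Lx\|)Lx,\qquad m(r):=F_{\chi^2_{d_1}}(r^2)/r.$$
At $Lx=rv$ with $\|v\|=1$, the Jacobian of this map is $m(r)L+rm'(r)vv^\top L$. It must be symmetric, since $F_{1;\pm}$ is a gradient. As $rm'/m$ is not constant, both $L$ and $vv^\top L$ are symmetric for every unit vector $v$. Every $v$ is then an eigenvector of $L$, so $L$ and $\Sigma=(L^\top L)^{-1}$ are multiples of $I$. ∎
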